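\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\vol}{\operatorname{Vol}}

\title{Fission-Fusion $k$-means in $O(k)$ Iterations,\\ Down to Disjoint Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fission-Fusion $k$-means escapes a poor solution of Lloyd's algorithm by splitting one cluster and merging two others. Hong, Qian, Chen and Zhang gave a recovery guarantee of $O(k\Dmax^2/\Dmin^2)$ iterations for $k$ balls of radius $r$ whose centers are at least $30r$ apart. We show that greedy splitting and merging find the global optimum in $O(k)$ iterations from every initial solution, whatever the ratio $\Dmax/\Dmin$. Separation $13r$ suffices in every dimension. Once the dimension exceeds an absolute constant, separation $(2+\epsilon)r$ suffices for any number of balls, with $O(\epsilon^{-2}k\log k)$ samples. The threshold $2r$ and the orders in $k$ of the iteration count and the sample size are optimal. The iteration bound rests on a result that needs no model: on any data set and from any start, $O(k)$ iterations give a constant-factor approximation.
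\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data to the nearest center. It is usually attacked with Lloyd's algorithm~\cite{lloyd}, which can stop far from the optimum even when the clusters are obvious. Lloyd's updates are local, and cannot carry a spare center from one part of the data to another.

There are two common remedies. One is to seed the centers well, as $k$-means++ does~\cite{av}. The other is to repair a given solution by swapping, splitting or merging centers~\cite{jmeans,kanungo}. Guarantees for repair methods have typically needed either a good seed or a number of steps that grows with the spread of the data.

On the theoretical side, Qian, Zhang and Chen~\cite{qzc} showed that poor local minima of well-separated mixtures contain centers that fit several clusters and clusters that are fitted by several centers. Hong, Qian, Chen and Zhang~\cite{hqcz} built Fission-Fusion $k$-means (FFkm) on this picture. Each iteration splits one center, merges two, and reruns Lloyd's algorithm. Their main theorem concerns the stochastic ball model with $\Dmin\ge30r$. It states that, with probability at least $1-2k\exp(-n/(2k^2))$, FFkm reaches the global minimizer in $O(k\Dmax^2/\Dmin^2)$ iterations. This bound is cubic in $k$ for equally spaced balls on a line, and can be arbitrarily large for fixed $k$.

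In this paper we equip FFkm with explicit greedy detection rules and strengthen each part of that guarantee. The iteration count becomes $O(k)$. The sample size falls from order $k^2\log k$ to order $k\log k$. The separation falls to $13r$, and to any fixed multiple of $r$ greater than $2r$ in every dimension above a (large) absolute constant. We also prove $O(k)$ bounds for exact recovery of clusters of different sizes and shapes, and for constant-factor approximation on arbitrary data. Unequal and overlapping clusters were left as future work in~\cite{hqcz}.

\section{Structure of Local Solutions}

Let $k\ge2$. For a data set of $n$ points in $\R^d$ and a list of centers $\beta$, write
\[
G(\beta)=\sum_x\min_j\|x-\beta_j\|^2,
\]
and let $G^*$ be the minimum over lists of $k$ centers. For $p\in\R^d$, let $D_1(p)\le D_2(p)$ be its distances to the nearest and second nearest centers. The \emph{cell} $V_j$ consists of the data points assigned to $\beta_j$, with ties broken by index. A \emph{local solution} is a list of $k$ centers in which each center with a nonempty cell is the mean of that cell. Lloyd's algorithm, leaving centers with empty cells in place, reaches a local solution in finitely many steps and never increases $G$.

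In the \emph{stochastic ball model}, each data point independently picks a uniform label $s\in[k]$ and is then uniform in the ball of radius $r$ about $\mu_s$. The smallest and largest distances between the true centers $\mu_s$ are $\Dmin$ and $\Dmax$. The points with label $s$ form the cluster $C_s$, of size $n_s$ and mean $\hm_s$. The \emph{ground truth} is $\hm=(\hm_1,\dots,\hm_k)$, up to order.

We describe a local solution by two numbers. Let $Y$ be the set of midpoints $(x+x')/2$ of data points, with $x=x'$ allowed. The \emph{fission gain} and the \emph{fusion loss} are
\[
\gamma=\max_{y\in Y}\big[G(\beta)-G(\beta\cup\{y\})\big],\qquad
\delta=\min_j\delta_j,\quad\text{where}\quad \delta_j=\sum_{x\in V_j}\big(D_2(x)^2-D_1(x)^2\big).
\]
Thus $\delta_j$ is the cost of deleting $\beta_j$. The next two properties hold for every data set, and are proved in Appendix~\ref{app:general}.

\paragraph{Properties of the fusion loss.} Far from the optimum, some center is much cheaper than the best new one.

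\begin{prop}[Cheap Fusion]\label{prop:cheap}
Let $C_0=4\cdot10^7$. Every local solution with $G(\beta)>C_0G^*$ has $\delta<\gamma/2$.
\end{prop}

\paragraph{Properties of the fission gain.} The data may involve many length scales, but a fixed list of $O(k)$ numbers controls all local solutions.

\begin{prop}[Few Scales]\label{prop:scales}
There are positive numbers $w_1,\dots,w_N$, with $N\le16k$, depending only on the data and on $k$, such that every local solution satisfies
\[
G(\beta)\le 8194\,G^*+183\sum_{i:\,w_i\le\gamma}w_i .
\]
\end{prop}

The centroid condition is what makes this possible. It bounds the cost of a cell by distances between optimal centers, and these distances can be organized by a hierarchy of nets with $O(k)$ relevant nodes.

\section{From Structure to Algorithms}

The two propositions suggest inserting the center with the largest gain and deleting the one with the smallest loss. Section~\ref{sec:alg} states this algorithm and its guarantees. Section~\ref{sec:detect} comments on the subroutines.

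\subsection{Greedy Fission-Fusion $k$-means}\label{sec:alg}

Algorithm~\ref{alg} keeps the four steps and the stopping rule of FFkm~\cite{hqcz}. In its \emph{joint variant}, the inserted and deleted centers are chosen together, so as to minimize the objective after Step~2b.

\begin{algorithm}[ht]
\caption{Greedy FFkm}\label{alg}
\begin{algorithmic}[1]
\State Run Lloyd's algorithm from any $k$ centers to obtain $\beta^{(1)}$.
\For{$\ell=1,2,\dots$}
\State \textbf{Step 1:} Find $y\in Y$ minimizing $G(\beta^{(\ell)}\cup\{y\})$.
\State \textbf{Step 2a (fission):} Split the center nearest to $y$ into itself and $y$.
\State \textbf{Step 2b (fusion):} Of the $k+1$ centers, delete one whose deletion raises $G$ least.
\State \textbf{Step 3:} Run Lloyd's algorithm to obtain $\beta^{(\ell+1)}$.
\State If $G(\beta^{(\ell+1)})\ge G(\beta^{(\ell)})$, return $\beta^{(\ell)}$.
\EndFor
\end{algorithmic}
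\end{algorithm}

Inserting $y$ cannot increase the cost of deleting an old center, since $\min(b,t)-\min(a,t)\le b-a$ for $a\le b$. Both variants therefore satisfy
\begin{equation}\label{eq:step}
G(\beta^{(\ell+1)})\le G(\beta^{(\ell)})-\max\{\gamma-\delta,\,0\},
\end{equation}
where $\gamma$ and $\delta$ are evaluated at $\beta^{(\ell)}$.

\subsubsection{Theoretical Guarantees}

All statements cover both variants. The letters $C$, $c$ and $d_0$ denote positive absolute constants.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $0<\epsilon\le1$, and draw $n\ge C\epsilon^{-2}k\log k$ points from the stochastic ball model. Assume either
\begin{enumerate}
\item[(a)] $\Dmin\ge13r$, or
\item[(b)] $\Dmin\ge(2+\epsilon)r$ and $d\ge d_0$.
\end{enumerate}
With probability at least $1-\exp(-c\epsilon^2n/k)$, the ground truth $\hm$ is the unique global minimizer of $G$, its cells are $C_1,\dots,C_k$, and Algorithm~\ref{alg} returns it within $Ck$ iterations from every initial solution.
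\end{theorem}

In case (a) one takes $\epsilon=1$. In case (b), $d_0$ does not depend on $k$, $n$ or $\epsilon$, so a ball may have exponentially many neighbors that almost touch it. The iteration count comes from the following result.

\begin{theorem}[Arbitrary Data]\label{thm:general}
For every data set and initial solution, Algorithm~\ref{alg} reaches a solution with $G\le C_0G^*$ within $5856k$ iterations. The joint variant reaches $G\le26G^*$ within $Ck$ iterations.
\end{theorem}

Case (a) is an instance of a deterministic guarantee.

\begin{theorem}[Unequal Clusters]\label{thm:det}
Let the data be partitioned into nonempty sets $C_1,\dots,C_k$ with sizes $n_s$ and means $\hm_s$. Let $\Lambda>0$ be such that each $C_s$ lies within distance $R_s=\sqrt{\Lambda/n_s}$ of $\hm_s$. Suppose that
\[
\|\hm_s-\hm_t\|\ge12.5\max(R_s,R_t)\qquad\text{for all }s\ne t.
\]
Then $\hm$ is the unique global minimizer, its cells are the sets $C_s$, and Algorithm~\ref{alg} returns it within $Ck$ iterations from every initial solution.
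\end{theorem}

The constant $12.5$ cannot be replaced by a number below $1$. Indeed, splitting a cluster made of two equal antipodal atoms can gain $\Lambda$, while merging $C_s$ and $C_t$ costs at most $\min(n_s,n_t)\|\hm_s-\hm_t\|^2$.

The threshold $2r$ in Theorem~\ref{thm:main} is optimal, because no method can determine the labels of points in the overlap of two balls. Order $k\log k$ samples are needed just to see every ball. The last theorem shows that the linear iteration count and some condition on the dimension are also necessary.

\begin{theorem}[Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For all $k,n,d$ there are a ball model with $\Dmin=13r$ and an initial solution with the following property. Any method whose iterations relocate one center without increasing $G$, and then run Lloyd's algorithm, needs at least $\lfloor k/2\rfloor-1$ iterations to reach $\hm$, provided that all clusters are nonempty.
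\item[(ii)] There is a ball model with $d=1$, $k=8$ and $\Dmin>2r$ in which, with probability tending to one as $n\to\infty$, Algorithm~\ref{alg} fails to return $\hm$ from some initial solution.
\end{enumerate}
\end{theorem}

The four proofs are given in Appendices~\ref{app:main}--\ref{app:lower}.

\subsection{Detection Subroutines}\label{sec:detect}

Step~1 is greedy insertion, as in fast global $k$-means~\cite{likas}. We allow midpoints because in high dimension a single data point has excess cost about $r^2$ per point of its own ball. That is no better than a center shared by two touching balls. A midpoint halves the excess.

Step~2a keeps the old center and adds a new one, as is done in the proof in~\cite{hqcz}. Step~2b uses the Objective Increment criterion of~\cite{hqcz}, but deletes the selected center instead of averaging it with a neighbor. Our upper bounds remain valid if averaging, or a $2$-means refinement of the split, is applied whenever it lowers the objective further.

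Direct enumeration carries out Steps 1 and 2 in $O(n^3d)$ time. As in~\cite{hqcz}, we count outer iterations, that is, calls to Lloyd's algorithm.

\section{Related Work and Connection}

\subsection{Split, Merge and Swap Operations}

The closest work is~\cite{hqcz}. Its proof supposes that the detection steps succeed, and invokes the structure theorem of~\cite{qzc}. That theorem concerns the population objective and requires $\Dmin/r\gtrsim k^2\sqrt{\Dmax/r}$. We use neither ingredient.

Algorithm~\ref{alg} can also be read as single-swap local search interleaved with Lloyd's algorithm, a combination that goes back to~\cite{jmeans,kanungo}. Kanungo et al.~\cite{kanungo} proved that swap-optimal solutions are constant-factor approximations; see also~\cite{gt}. Our factor $26$ comes from their argument. The new part of Theorem~\ref{thm:general} is the number of steps. The standard analysis contracts the objective by $1-\Omega(1/k)$ per step, which leaves a logarithm of the initial cost ratio. Similarly, Agarwal et al.~\cite{agarwal} solve stable planar $k$-median instances of spread $\Phi$ with $O(k\log(n\Phi))$ single swaps. Friggstad et al.~\cite{friggstad} solve stable $k$-means instances in fixed dimension with multiple swaps.

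Starting from a $k$-means++ seed, Lattanzi and Sohler~\cite{ls} reach a constant factor in $O(k\log\log k)$ randomized swaps, and Choo et al.~\cite{choo} in $O(k)$. Their steps are much cheaper than ours, but their bounds use the seed. We know of no earlier $O(k)$ bound from an arbitrary start. The proof of Proposition~\ref{prop:cheap} adapts the matching and reassignment arguments of~\cite{kanungo,ls}. The nested nets behind Proposition~\ref{prop:scales} are a standard tool~\cite{hm}.

\subsection{Additional Related Work}

Recovery in ball models has mostly been studied through convex relaxations. Take $r=1$. Distance thresholding works when $\Dmin>4$, so the constant in Theorem~\ref{thm:main}(a) is an improvement for FFkm only. The $k$-means semidefinite relaxation is exact when $\Dmin$ exceeds $2\sqrt2(1+1/\sqrt d)$~\cite{awasthi}, $2+k^2/d$~\cite{iguchi}, or $2+O(\sqrt{k/d})$~\cite{li}. It tolerates overlap when $d$ is large in terms of $k$ and $\log n$~\cite{fei}. Del Pia and Ma~\cite{dm} show that the $k$-median linear program is exact as $n\to\infty$ when $\Dmin>3.29$, and when $\Dmin>2$ for densities that decrease away from the center. Theorem~\ref{thm:main}(b) reaches the threshold $2$ by descent on the $k$-means objective from any start, with $O(\log k)$ points per ball for fixed $\epsilon$ and no relation between $k$ and $d$.

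\section{Discussion}

\paragraph{Constants.} We have not optimized the constants. In case (b) the proof gives enormous values of $d_0$ and $C$. That case identifies the correct threshold, but gives no usable bound in moderate dimension.

\paragraph{Other detection rules.} Our theorems concern greedy detection. They do not cover the cheaper rules of~\cite{hqcz} based on deviations, radii and pairwise distances.

\section{Conclusion}

Greedy fission and fusion repair any initial solution in $O(k)$ iterations: up to a constant factor on all data, and exactly on separated balls. It remains to find the separation threshold of the algorithm in low dimension, and to obtain the same guarantees with a fission step that runs in nearly linear time.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Two elementary facts are used throughout the appendices.

\paragraph{Midpoints.} Let $A$ be a nonempty set of data points with mean $\bar x$. Recall that $\sum_{x\in A}\|x-y\|^2=\sum_{x\in A}\|x-\bar x\|^2+|A|\,\|y-\bar x\|^2$. Averaging over all ordered pairs from $A$ gives a point $y\in Y$ with
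\begin{equation}\label{eq:mid}
|A|\,\|y-\bar x\|^2\le\tfrac12\sum_{x\in A}\|x-\bar x\|^2 .
\end{equation}

\paragraph{Matching.} Consider a partial map between two finite sets of equal size. Call an element \emph{matched} if it has an image and is the only preimage of that image. If $u$ targets have no preimage, then at most $u$ targets have two or more. Hence at most $2u$ elements are unmatched.

\medskip
The proof below uses Appendices~\ref{app:general} and~\ref{app:det}, which need only these two facts from the present appendix. Scale so that $r=1$, write $s(x)$ for the label of $x$, and put
\[
m=n/k,\qquad \tau=10^{-7},\qquad \eta=10^{-22}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:sample}. By (E1), the choice $\Lambda=1.01^3m$ satisfies the radius condition of Theorem~\ref{thm:det}, and $R_s\le1.021$. In case (a) we have $\|\hm_s-\hm_t\|\ge12.98>12.5\cdot1.021$, so Theorem~\ref{thm:det} applies.

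In case (b), let $\beta$ be a local solution whose cells are not the clusters. If the quantity $\alpha$ of Appendix~\ref{app:det} is at least $25/4$, then Lemma~\ref{lem:improve} gives $\gamma-\delta\ge\Lambda$. Otherwise $D_1(\hm_s)<6.25R_s$ for all $s$, and so
\begin{equation}\label{eq:eight}
D_1(x)\le8\qquad\text{for every data point }x.
\end{equation}
Lemmas~\ref{lem:ident}, \ref{lem:gain} and~\ref{lem:loss} then give $\gamma-\delta\ge(10^{-4}-10^{-5})m$. In both situations $\gamma-\delta\ge8\cdot10^{-5}\Lambda$, and Lemma~\ref{lem:term} completes the proof.
\end{proof}

\begin{lemma}[Regular Sample]\label{lem:sample}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-\exp(-c\epsilon^2m)$, property (E1) holds, and in case (b) so do (E2)--(E6).
\begin{enumerate}
\item[(E1)] For all $s$, $0.99m\le n_s\le1.01m$ and $\|\hm_s-\mu_s\|\le\epsilon/100$.
\item[(E2)] For all $s$ and all unit vectors $e$, $\sum_{x\in C_s}|\langle x-\mu_s,e\rangle|\le\eta m$.
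\item[(E3)] For all $y\in\R^d$, at most $\eta m$ data points have both $\|x-y\|\le1.3$ and $\|\mu_{s(x)}-y\|\ge1$.
\item[(E4)] For all $s$, at most $\eta m$ points of $C_s$ lie within $1.31$ of another true center.
\item[(E5)] For all $s$ and all $\xi$ with $\epsilon/2\le\xi\le0.01$, at most $\xi m/10$ data points either belong to $C_s$ and lie within $1+2\xi$ of another true center, or do not belong to $C_s$ and lie within $1+2\xi$ of $\mu_s$.
\item[(E6)] Let $S\subseteq[k]$ have size $u\ge1$, and let $y_1,\dots,y_u$ each lie within $8$ of a data point. There is a partial map $\pi:S\to[u]$ such that all but at most $\eta um$ points $x\in\bigcup_{s\in S}C_s$ obey the following rule. If $\pi(s(x))=j$, then $y_j$ is strictly closer to $x$ than every other $y_i$. If $\pi(s(x))$ is undefined, then the two smallest distances $\|x-y_i\|$ differ by at most $\tau$. For $u=1$ the map is total.
\end{enumerate}
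\end{lemma}

This lemma is proved in Section~\ref{app:sample}. For the next three lemmas, assume (E1)--(E6) and $\Dmin\ge2+\epsilon$, and fix a local solution satisfying~\eqref{eq:eight}.

Call cluster $s$ \emph{settled} if exactly one fitted center is at distance less than $1$ from $\mu_s$, and this center is within $0.01$ of $\mu_s$. That center is the \emph{anchor} of $s$. Different settled clusters have different anchors.

\begin{lemma}[Identification]\label{lem:ident}
If every cluster is settled, then the cells are the clusters.
\end{lemma}
\begin{proof}
Let $\beta_s$ be the anchor of $s$, and let $\xi=\max_s\|\beta_s-\mu_s\|\le0.01$. A point $x\in C_s\cap V_t$ satisfies
\[
\|x-\mu_t\|\le\xi+\|x-\beta_t\|\le\xi+\|x-\beta_s\|\le1+2\xi.
\]
If $\xi<\epsilon/2$, this forces $t=s$, and we are done. Otherwise take $s$ attaining $\xi$. By (E5), the symmetric difference of $V_s$ and $C_s$ has at most $\xi m/10$ points, each within $1.02$ of $\mu_s$. With (E1) and $\epsilon\le2\xi$, this gives the contradiction
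\[
0.98\,m\xi\le|V_s|\,\xi=\Big\|\sum_{x\in V_s}(x-\mu_s)\Big\|\le1.01m\frac{\epsilon}{100}+1.02\frac{\xi m}{10}\le0.13\,m\xi.\qedhere
\]
\end{proof}

From now on let $S$ be the set of unsettled clusters and $U$ the set of indices of centers that are not anchors, with $|S|=|U|=u\ge1$. We record three observations.

First, a center in $U$ is at distance at least $1$ from the true center of each settled cluster, whose points have $D_1\le1.01$. By (E3),
\begin{equation}\label{eq:leak}
\text{each $V_j$ with $j\in U$ contains at most $\eta m$ points of settled clusters.}
\end{equation}

Second, let $S_1\subseteq S$ consist of the clusters $s$ with $D_1(\mu_s)>0.01$. For $s\in S\setminus S_1$, the open unit ball about $\mu_s$ contains at least two centers, and they belong to $U$. These balls are disjoint, so $|S_1|\ge u/2$.

Third, let $s\in S_1$ and $j\in U$, and let $e$ be the direction of $\mu_s-\beta_j$. The centroid condition, (E2) and~\eqref{eq:eight} give
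\[
0=\sum_{x\in V_j}\langle x-\beta_j,e\rangle\ge0.01\,|V_j\cap C_s|-\eta m-8\,|V_j\setminus C_s|.
\]
Therefore
\begin{equation}\label{eq:balance}
|V_j\cap C_s|\le800\,|V_j\setminus C_s|+100\eta m .
\end{equation}

\begin{lemma}[Fission Gain]\label{lem:gain}
If some cluster is unsettled, then $\gamma\ge10^{-4}m$.
\end{lemma}
\begin{proof}
Call a point of an unsettled cluster $s$ \emph{stray} if its assigned center is at distance at least $1$ from $\mu_s$. Let $Z$ be the number of stray points. A non-stray point of $C_s$, $s\in S_1$, lies in a cell $V_j$ with $j\in U$ and $\|\beta_j-\mu_s\|<1$. Such a $j$ determines $s$, and every point of $V_j\setminus C_s$ is stray or belongs to a settled cluster. Summing~\eqref{eq:balance} over these $j$ and using~\eqref{eq:leak}, we get
\[
0.495\,um\le\sum_{s\in S_1}n_s\le Z+800(Z+\eta um)+100\eta um.
\]
Hence $Z\ge6.1\cdot10^{-4}um$.

Among the stray points with $D_1\le1.3$, at most $\eta um$ lie in cells of $U$, by (E3), and at most $\eta um$ lie in cells of anchors, by (E4). So some cluster $C_s$ has at least $6\cdot10^{-4}m$ points with $D_1^2>1.69$.

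By~\eqref{eq:mid} and (E1), some $y\in Y$ has $\|y-\mu_s\|^2\le(2^{-1/2}+0.01)^2\le0.52$. For $x\in C_s$ we then have $\|x-y\|^2\le1.52+2|\langle x-\mu_s,y-\mu_s\rangle|$. Reassign the points just found to $y$. By (E2), this gains at least $0.17\cdot6\cdot10^{-4}m-2\eta m\ge10^{-4}m$.
\end{proof}

\begin{lemma}[Fusion Loss]\label{lem:loss}
If some cluster is unsettled, then $\delta\le10^{-5}m$.
\end{lemma}
\begin{proof}
If a cell is empty then $\delta=0$. Otherwise (E6) applies to $S$ and the centers in $U$, and gives a partial map $\pi:S\to U$. Call a point in a cell of $U$ \emph{exceptional} if it belongs to a settled cluster or breaks the rule in (E6), and \emph{ordinary} otherwise. There are at most $2\eta um$ exceptional points. For an ordinary point $x\in V_j$, either $\pi(s(x))=j$, or $\pi(s(x))$ is undefined and $D_2(x)\le D_1(x)+\tau$.

Let $u_0$ be the number of centers in $U$ without a preimage. Then $\pi$ is undefined on at most $u_0$ clusters, which contain at most $1.01u_0m$ points.

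\emph{Case 1: $u_0\ge\sqrt\eta\,u$.} The cells of those $u_0$ centers contain on average at most $1.01m$ ordinary points and $2\sqrt\eta\,m$ exceptional points. By Markov's inequality, one such cell $V_j$ has at most $3m$ ordinary points and at most $6\sqrt\eta\,m$ exceptional points. Each ordinary point contributes at most $17\tau$ to $\delta_j$.

Now let $x\in V_j$ be exceptional. Since $6\sqrt\eta<0.99$, its cluster has a point that is outside $V_j$ or is ordinary in $V_j$. That point is within $9$ of a center other than $\beta_j$, so $D_2(x)\le11$. Thus $\delta_j\le51\tau m+726\sqrt\eta\,m\le10^{-5}m$.

\emph{Case 2: $u_0<\sqrt\eta\,u$.} At least $u/2-2u_0\ge u/4$ clusters $s\in S_1$ are matched under $\pi$. For these clusters the sets $V_{\pi(s)}\setminus C_s$ are disjoint. They consist of exceptional points and of points from clusters where $\pi$ is undefined, so their total size is at most $2\eta um+1.01u_0m\le2\sqrt\eta\,um$.

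One of them therefore has size at most $8\sqrt\eta\,m$. By~\eqref{eq:balance}, the corresponding cell has $|V_j|\le7000\sqrt\eta\,m$. This cell contains no whole cluster, so $D_2\le10$ on it by~\eqref{eq:eight}. Thus $\delta_j\le7\cdot10^5\sqrt\eta\,m\le10^{-5}m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

We need two tools. The first makes the estimates independent of the number of balls; its multiplicity bound is due to Blichfeldt~\cite{blich}. Let $B$ be the unit ball about the origin.

\begin{lemma}[Small Lenses]\label{lem:lens}
For $v\in\R^d$ let $L_v=\{z\in B:\|z-v\|^2\le\min(1.8,\|v\|^2+0.8)\}$. If the points $v_s$ are pairwise at least $2$ apart, then $\sum_s\vol(L_{v_s})\le50\cdot1.0008^{-d}\vol(B)$.
\end{lemma}
\begin{proof}
If $z\in L_v$, then $\|v\|\le2.35$ and
\[
\|z-0.02v\|^2=0.98\|z\|^2+0.02\big(\|z-v\|^2-\|v\|^2\big)+0.0004\|v\|^2\le0.9983.
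\]
So $z'=1.0008(z-0.02v)$ lies in $B$, and $\|z'-v\|\le\sqrt{1.8}+0.047+0.0008<1.4$. The map $z\mapsto z'$ multiplies volumes by $1.0008^d$. It remains to see that a point $z'$ is within $1.4$ of at most $50$ of the $v_s$. If it is within $1.4$ of $M$ of them, then summing over those gives
\[
4M(M-1)\le\sum_{s,t}\|v_s-v_t\|^2\le2M\sum_s\|v_s-z'\|^2\le3.92M^2,
\]
so $M\le50$.
\end{proof}

The second tool is a sample compression argument in the sense of~\cite{lw}. It keeps the dimension out of the union bounds.

\begin{lemma}[Short Descriptions]\label{lem:compress}
Let $\zeta=\tau/8$. There are an absolute constant $q$ and a family of functions of the form $h(p)=(\|p-y'\|^2+b^2)^{1/2}$, with a nonrandom index set of size at most $n^q$, such that the following hold. Each index names at most $q$ samples, and its function depends on no other sample. For every $y$ within $8$ of a data point, some $h$ in the family satisfies $\big|h(p)-\|p-y\|\big|\le\zeta$ at all data points and true centers $p$.
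\end{lemma}
\begin{proof}
Start a list with a data point $p_0$ within $8$ of $y$. Let $y'$ be the projection of $y$ onto the affine hull of the list. While some data point or true center $p$ has
\[
|\langle p-y',y-y'\rangle|>(\zeta/3)\|p-y'\|,
\]
append it and update $y'$. Each step lowers $\|y-y'\|^2$ by at least $\zeta^2/9$, so there are at most $576/\zeta^2$ steps. At the end put $b=\|y-y'\|$. For every data point or true center $p$,
\[
\big|h(p)^2-\|p-y\|^2\big|=2|\langle p-y',y-y'\rangle|\le(2\zeta/3)h(p),
\]
and hence $\big|h(p)-\|p-y\|\big|\le2\zeta/3$.

Write $y'-p_0$ in the Gram--Schmidt basis given by the list. Then $(y'-p_0,b)$ lies in a ball of radius $8$ in a space of bounded dimension. Round it to a fixed $\zeta/3$-net of that ball, which changes $h$ by at most $\zeta/3$. The index consists of the net point and the indices of the listed points; indices giving degenerate lists are assigned $y'=p_0$ and $b=0$. Since $k\le n$, there are at most $n^q$ indices for a suitable $q$.
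\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We take $d_0$ and $C$ sufficiently large. In particular $q\le\eta m/2$. We use Chernoff's bound in the following form: a sum of independent indicators with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$.

\emph{(E1) and (E2).} The size bounds are standard binomial tail estimates. By the bounded differences inequality, the average of $M$ i.i.d.\ vectors of norm at most $1$ is farther than $M^{-1/2}+t$ from its mean with probability at most $e^{-Mt^2/2}$. Condition on the labels. Applying this to $z=x-\mu_s$ gives (E1). Now apply it to $zz^\top$ in the Frobenius norm. As $\mathbb E\,zz^\top=I/(d+2)$, the empirical second moment matrix has operator norm at most $\eta^2/4$, and Cauchy--Schwarz gives (E2). The failure probability is $O(ke^{-c'\epsilon^2m})$ for an absolute $c'>0$.

\emph{(E3).} We may assume that $y$ is within $1.3$ of a data point. Take $h$ from Lemma~\ref{lem:compress}. A point counted in (E3) has $h(x)^2\le1.7$ and $h(\mu_{s(x)})^2\ge0.99$, so
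\[
x-\mu_{s(x)}\in L_{y'-\mu_{s(x)}}.
\]
Fix an index and condition on its named samples. By Lemma~\ref{lem:lens}, the expected number of other samples with this property is at most $50\cdot1.0008^{-d}m\le\eta m/4$. So, outside an event of probability $n^qe^{-\eta m/12}$, the count is at most $\eta m/2+q\le\eta m$ for every index.

\emph{(E4).} Apply Lemma~\ref{lem:lens} to the points $\mu_t-\mu_s$, $t\ne s$. The expected count is at most $\eta m/2$, so the failure probability is at most $ke^{-\eta m/6}$.

\emph{(E5).} By the parallelogram law, a point within $1$ of one of $\mu_s,\mu_t$ and within $1+2\xi$ of the other is within $\sqrt{2.02\xi}$ of their midpoint. By comparison of volumes, at most $3.02^d$ true centers lie within $2.02$ of $\mu_s$. The expected count is therefore at most $2m(20\xi)^{d/2}\le\xi m/40$. The count exceeds $\xi m/20$ with probability at most $e^{-\xi m/120}$. Apply this for every $s$ and every $\xi=0.01\cdot2^{-i}\ge\epsilon/2$, and round other values of $\xi$ up. The failure probabilities sum to $O(ke^{-\epsilon m/240})$.

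\emph{(E6).} The case $u=1$ is trivial. Let $P_s$ be the uniform distribution on ball $s$. If two closed subsets $A,A'$ of this ball are at distance at least $\tau/4$, then $(A+A')/2$ lies in a ball of radius $(1-\tau^2/64)^{1/2}$. As in~\cite{abv}, the Brunn--Minkowski inequality $\vol((A+A')/2)\ge\sqrt{\vol(A)\vol(A')}$ gives
\begin{equation}\label{eq:bm}
\min\{P_s(A),P_s(A')\}\le\nu:=(1-\tau^2/64)^{d/2}\le\eta/12 .
\end{equation}
Fix $S$ and the indices of $h_1,\dots,h_u$, and condition on the at most $qu$ named samples. Define
\[
g_j=\min_{i\ne j}h_i-h_j,\qquad A_j=\{g_j\ge3\tau/4\},\qquad F_j=\{g_j\le\tau/4\}.
\]
Each $g_j$ is $2$-Lipschitz, so $A_j$ and $F_j$ are at least $\tau/4$ apart. Also $A_i\subseteq F_j$ for $i\ne j$.

Let $s\in S$. If $P_s(A_j)>\nu$ for some $j$, set $\pi(s)=j$ and declare $F_j$ bad for $s$. It has measure at most $\nu$ by~\eqref{eq:bm}. Otherwise leave $\pi(s)$ undefined and declare $\bigcup_jA_j$ bad for $s$. This union has measure at most $3\nu$. If it did not, the shortest initial union $A_1\cup\dots\cup A_i$ of measure above $\nu$ and the union of the remaining sets would contradict~\eqref{eq:bm}.

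The expected number of unnamed samples with label in $S$ that fall in the bad set of their label is at most $3\nu um\le\eta um/4$. With probability at least $1-e^{-\eta um/12}$, there are at most $\eta um$ such samples, the named ones included. If the $h_j$ approximate the $y_j$ as in Lemma~\ref{lem:compress}, then $g_j(x)$ is within $\tau/4$ of $\min_{i\ne j}\|x-y_i\|-\|x-y_j\|$ at every data point. Hence every sample outside its bad set obeys the rule in (E6). A union bound over $u$, $S$ and the indices gives failure probability at most $\sum_{u\ge1}(kn^qe^{-\eta m/12})^u$.

Since $n=km$ and $m\ge C\epsilon^{-2}\log k$, all the failure probabilities add up to at most $\exp(-c\epsilon^2m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix a global minimizer $o_1,\dots,o_k$ with cells $O_1,\dots,O_k$. Each nonempty $O_s$ has mean $o_s$. In this appendix $s(x)$ is defined by $x\in O_{s(x)}$, and $e_x=\|x-o_{s(x)}\|$, so that $\sum_xe_x^2=G^*$.

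\begin{proof}[Proof of Theorem~\ref{thm:general}]
Sort the numbers of Proposition~\ref{prop:scales} as $w_1\le\dots\le w_N$, and put $T_i=183(w_1+\dots+w_i)$, with $T_0=0$. Let $H_\ell=G(\beta^{(\ell)})-8194G^*$.

Suppose that $G(\beta^{(\ell)})>C_0G^*$. By Proposition~\ref{prop:scales}, $H_\ell$ lies in some interval $(T_{i-1},T_i]$, and then $\gamma\ge w_i$. By Proposition~\ref{prop:cheap} and~\eqref{eq:step}, the algorithm does not stop, and $H_{\ell+1}\le H_\ell-w_i/2$. The interval has length $183w_i$, so at most $366$ such iterations start in it. There are at most $366\cdot16k=5856k$ of them in all.

For the joint variant we continue with the test swaps of~\cite{kanungo,gt}. Let $b(s)$ be the index of a center nearest to $o_s$. If $s$ is matched under $b$, put $j_s=b(s)$. Assign the unmatched $s$ to centers $j_s$ outside the range of $b$, at most two to each. In swap $s$, delete $\beta_{j_s}$ and insert the point given by~\eqref{eq:mid} for $O_s$ (any point of $Y$ if $O_s$ is empty). Send $O_s$ to the new center, and each other $x\in V_{j_s}$ to $\beta_{b(s(x))}$, which is still present. The objective changes by at most
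\[
\sum_{x\in O_s}\big(\tfrac32e_x^2-D_1(x)^2\big)+\sum_{x\in V_{j_s}}\big(\|x-\beta_{b(s(x))}\|^2-D_1(x)^2\big).
\]
The terms of the second sum are nonnegative. Moreover,
\[
\sum_x\|x-\beta_{b(s(x))}\|^2=G^*+\sum_xD_1(o_{s(x)})^2\le G^*+\big(\sqrt G+\sqrt{G^*}\big)^2 .
\]
The $k$ changes thus sum to at most $5.5G^*+4\sqrt{GG^*}-G$, which is at most $-0.003G$ when $G\ge26G^*$. Each iteration then multiplies $G$ by at most $1-0.003/k$. So $O(k)$ further iterations bring $C_0G^*$ down to $26G^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scales}]
Define nested sets $N_h$, $h\in\mathbb Z$, as follows. For all sufficiently negative $h$, $N_h$ is the set of distinct optimal centers. After that, $N_h$ is a maximal subset of $N_{h-1}$ with pairwise distances greater than $2^h$. Every optimal center is within $2^{h+1}$ of $N_h$.

Call a pair $(h,p)$ with $p\in N_h$ \emph{active} if another point of $N_h$ is within $2^{h+7}$ of $p$. If $(h,p)$ is active and $p\in N_{h+8}$, then that other point lies in $N_h\setminus N_{h+8}$, and two such $p$ cannot share it. Level $h$ therefore has at most $2(|N_h|-|N_{h+8}|)$ active pairs. Summing over $h$ gives at most $16k$. Our list consists of the positive numbers among
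\[
w_{h,p}=45\cdot4^h\,\big|\{x:\|x-p\|\le3\cdot2^h\}\big|,\qquad(h,p)\text{ active}.
\]

Let $\beta$ be a local solution, and let $z_j$ be an optimal center nearest to $\beta_j$. For $x\in V_j$ put $t_x=\|o_{s(x)}-z_j\|$. Then $t_x\le2\|o_{s(x)}-\beta_j\|\le2(D_1(x)+e_x)$. Since each nonempty cell has its center at its mean,
\[
G(\beta)\le\sum_j\sum_{x\in V_j}\|x-z_j\|^2\le2G^*+2\sum_xt_x^2 .
\]
If $t_x>0$, choose $h$ with $32\cdot2^h<t_x\le64\cdot2^h$. The points with $e_x>2^h$ contribute at most $8192G^*$ to $2\sum_xt_x^2$.

Suppose instead that $e_x\le2^h$. Choose $p,p'\in N_h$ within $2^{h+1}$ of $o_{s(x)}$ and $z_j$ respectively. Then $0<\|p-p'\|\le68\cdot2^h$, so $(h,p)$ is active. Also $\|x-p\|\le3\cdot2^h$. Charge $x$ to $(h,p)$. The points charged to this pair contribute at most $(8192/45)w_{h,p}\le183w_{h,p}$.

It remains to show that a charged pair has $w_{h,p}\le\gamma$. The charged point has $D_1(x)\ge t_x/2-e_x>15\cdot2^h$. Every data point $x'$ within $3\cdot2^h$ of $p$ has $\|x'-x\|\le6\cdot2^h$, and hence $D_1(x')>9\cdot2^h$. Inserting $x$ saves at least $(81-36)4^h$ on each of them, as required.
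\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheap}]
We assume $\gamma\le2\delta$ and show that $G(\beta)\le C_0G^*$. Let $\theta=1/25$. Say that $j$ \emph{owns} $s$ if $\beta_j$ is nearest to $o_s$ and $D_2(o_s)>(1+\theta)D_1(o_s)$. Let $u$ be the number of centers that own nothing. Under the partial map sending $s$ to its owner, at most $2u$ indices are unmatched. Call $x$ \emph{regular} if $s(x)$ is matched and $x$ lies in the cell of its owner. Let $W$ be the sum of $D_1(x)^2$ over the irregular points.

By~\eqref{eq:mid} and the definition of $\gamma$, every $s$ has $\sum_{x\in O_s}D_1(x)^2\le\gamma+\frac32\sum_{x\in O_s}e_x^2$. We use this for the unmatched $s$. If $s$ is matched and $x\in O_s$ is irregular, then
\[
D_2(o_s)-e_x\le D_1(x)\le D_1(o_s)+e_x .
\]
So $\theta D_1(o_s)\le2e_x$ and $D_1(x)\le51e_x$. Together these bounds give
\begin{equation}\label{eq:W}
W\le2u\gamma+2601G^*.
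\end{equation}

If $x\in V_j$ and $j$ does not own $s(x)$, then a center other than $\beta_j$ lies within $(1+\theta)D_1(o_{s(x)})$ of $o_{s(x)}$. Hence
\begin{equation}\label{eq:second}
D_2(x)\le(1+\theta)D_1(x)+(2+\theta)e_x .
\end{equation}
The inequality $(a+b)^2\le(1+\theta)a^2+(1+1/\theta)b^2$ now yields $D_2(x)^2-D_1(x)^2\le D_1(x)^2/8+109e_x^2$. The cells of the $u$ non-owners contain only irregular points, so $u\delta\le W/8+109G^*$. Substituting this and $\gamma\le2\delta$ into~\eqref{eq:W} gives $W\le6074G^*$.

Finally, let $j$ own a matched $s$, and let $x\in V_j$ be irregular. Then $j$ does not own $s(x)$, so~\eqref{eq:second} applies. A center other than $\beta_j$ lies within $D_1(x)+D_2(x)$ of $\beta_j$. Therefore
\[
\theta D_1(o_s)\le D_1(x)+D_2(x)\le(2+\theta)(D_1(x)+e_x),
\]
and $\|x-o_s\|\le52(D_1(x)+e_x)$. By the centroid condition, the cost of $V_j$ is at most $\sum_{x\in V_j}\|x-o_s\|^2$. Each regular point contributes $e_x^2$ to this sum. All other cells contain only irregular points. We conclude that
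\[
G(\beta)\le G^*+2\cdot52^2(W+G^*)\le C_0G^*.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

For a local solution $\beta$, define
\[
a_s=\frac{D_1(\hm_s)}{R_s},\qquad b_s=\min\Big\{\frac{D_2(\hm_s)}{R_s},\,a_s+2\Big\},\qquad\alpha_s=\frac{a_s+b_s}2,\qquad\alpha=\max_s\alpha_s .
\]
Note that $a_s\le\alpha_s\le b_s$. The two lemmas below use the radius condition of Theorem~\ref{thm:det}, but not its separation condition.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Lemmas~\ref{lem:improve} and~\ref{lem:term}, it suffices to show that the cells are the clusters when $\alpha<25/4$. Let $A=\max_sa_s<25/4$. By separation, the centers nearest to the means $\hm_s$ are distinct; label them $\beta_s$. For $t\ne s$,
\[
\|\hm_s-\beta_t\|\ge12.5\max(R_s,R_t)-AR_t\ge(12.5-A)R_s .
\]
An index $s$ attaining $A$ has $12.5>a_s+b_s\ge\min(12.5,\,2A+2)$, so $2A+2<12.5$. Hence, for all $s\ne t$ and $x\in C_s$,
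\[
\|x-\beta_s\|\le(A+1)R_s<(11.5-A)R_s\le\|x-\beta_t\|.\qedhere
\]
\end{proof}

\begin{lemma}[Improvement]\label{lem:improve}
If $\alpha\ge25/4$, then $\gamma-\delta\ge\Lambda$.
\end{lemma}
\begin{proof}
Fix $s$ with $\alpha_s\ge1$. Put the origin at $\hm_s$, measure lengths in units of $R_s$, and write $a=a_s$, $b=b_s$. Let $\mathbb E$ denote the average over $C_s$. An average of squared lengths becomes a sum in the original units on multiplication by $n_sR_s^2=\Lambda$.

Write the center nearest to the origin as $ae$, with $\|e\|=1$. Every other center has norm at least $b\ge1$. So for $x\in C_s$,
\[
D_1(x)^2-\|x\|^2\ge\phi(\langle x,e\rangle),\qquad\text{where}\quad\phi(t)=\min\{a^2-2at,\ b^2-2b\}.
\]
Since $|a-1|\le b-1\le a+1$, we have $\phi(1)=a^2-2a$ and $\phi(-1)=b^2-2b$. The function $\phi$ is concave and $\mathbb Ex=0$. Therefore
\begin{equation}\label{eq:excess}
\mathbb E\big[D_1(x)^2-\|x\|^2\big]\ge\frac{a^2+b^2}2-(a+b)\ge\alpha_s^2-2\alpha_s .
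\end{equation}
Take $s$ attaining $\alpha$ and insert the point given by~\eqref{eq:mid}. This shows that $\gamma\ge(\alpha^2-2\alpha-\frac12)\Lambda$.

Call a cluster \emph{split} if it meets at least two cells. In the same coordinates, a split cluster has two centers within $a+2$ of the origin, so its two nearest centers have norms $a$ and $b$. Using these two centers gives $\mathbb E[D_1^2+D_2^2]\le a^2+b^2+2\mathbb E\|x\|^2$. If $\alpha_s\ge1$, then~\eqref{eq:excess} yields $\mathbb E[D_2^2-D_1^2]\le2(a+b)\le4\alpha$. If $\alpha_s<1$, then $D_2^2\le9\le4\alpha$ on $C_s$. In the original units, every split cluster thus has
\[
\sum_{x\in C_s}\big(D_2(x)^2-D_1(x)^2\big)\le4\alpha\Lambda .
\]

Let $u$ be the number of cells that contain no whole cluster. We have $u\ge1$, since otherwise the cells are the clusters and $\alpha\le1$. The other $k-u$ cells each contain a whole cluster, so at most $u$ clusters are split. The $u$ cells contain only points of split clusters, and averaging over them gives $\delta\le4\alpha\Lambda$. Hence $\gamma-\delta\ge(\alpha^2-6\alpha-\frac12)\Lambda\ge\Lambda$.
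\end{proof}

\begin{lemma}[Termination]\label{lem:term}
Let $0<\kappa\le1$. Suppose that $\gamma-\delta\ge\kappa\Lambda$ at every local solution whose cells are not the clusters. Then $\hm$ is the unique global minimizer, its cells are the clusters, and Algorithm~\ref{alg} returns it within $O(k/\kappa)$ iterations.
\end{lemma}
\begin{proof}
A global minimizer is a local solution. By~\eqref{eq:step} its cells must be the clusters, so it is $\hm$. In particular $G^*\le k\Lambda$. By Theorem~\ref{thm:general}, the objective is at most $C_0k\Lambda$ within $5856k$ iterations. Every iteration that does not start at $\hm$ lowers it by at least $\kappa\Lambda$. So the algorithm reaches $\hm$ within $C_0k/\kappa$ further iterations, and then stops.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Take $r=1$.

(i) Arrange the true centers on a line in $g=\lfloor k/2\rfloor$ groups, with spacing $13$ inside each group. Each group has two balls, except that the last has three if $k$ is odd. Let $L=28\sqrt n$, and define the \emph{zone} of a group as the $L$-neighborhood of the convex hull of its balls. Place the groups so far apart that the zones are disjoint. Start with one fitted center at a true center of each of the first $g-1$ groups, and all the others at true centers of the last group.

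Then $G\le L^2$ initially, and this bound persists. Every data point is therefore always assigned to a center in its own zone. Consequently Lloyd's updates never change the number of centers in a zone. Each of the first $g-1$ zones needs another center, and an iteration supplies at most one.

(ii) Take two groups at distance $100$, each consisting of four intervals with center spacing $2+\epsilon$. Start from an optimal $5$-means solution for the data in the first group and an optimal $3$-means solution for the second. This is a local solution different from $\hm$.

Let $n\to\infty$ and then $\epsilon\to0$. For each fixed number of centers, $16G/n$ converges, uniformly on bounded sets, to the objective for Lebesgue measure on two intervals of length $8$. The same holds for each group separately. The optimal solution on an interval is unique and has cells of equal length. So the initial solution converges to the one with cells of length $8/5$ in the first interval and $8/3$ in the second.

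In the limit, a gap of length $\lambda$ between adjacent centers costs $\lambda^3/12$, and an end segment of length $\lambda$ costs $\lambda^3/3$. With cells of length $\lambda$, an insertion therefore gains at most $\lambda^3/16$, and a deletion costs at least $\lambda^3/2$. Now $(8/5)^3/2>(8/3)^3/16$. So for a sufficiently small fixed $\epsilon>0$, with probability tending to one, every deletion costs more than any insertion gains.

Consider a swap that deletes a center from one group and inserts a point farther than $20$ from that group. The new point serves no data in that group, so the swap strictly increases $G$, and neither variant of the algorithm makes it. Any other swap keeps five centers serving the first group and three serving the second. If it does not increase $G$, both groups are still solved optimally, and Lloyd's algorithm changes nothing. The algorithm therefore returns its initial solution.
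\end{proof}

\end{document}
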